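# The Majority Threshold for Broadcasting on Transitive Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\{-1,1\}$-message spreads through an infinite vertex-transitive graph of degree $d$ along uniformly chosen boundary edges, and each transmission is flipped with probability $q\le\frac12$. We ask whether the majority of the first $N$ informed vertices recovers the original message. For every such graph we identify a threshold $q_c$: the advantage of the majority over a coin toss decays polynomially in $N$ above $q_c$, and is $N^{-o(1)}$ below it. The threshold is positive exactly when the graph has exponential growth, and it attains its maximum $\frac{d-2}{4(d-1)}$ only on the regular tree. On Cayley graphs of groups with rapid decay, such as hyperbolic groups, the advantage below $q_c$ is bounded away from zero on a set of $N$ of positive lower logarithmic density. If the spectral radius is at most $\frac1{14}$, it is bounded away from zero for all $N$ if and only if $q<q_c$, and the error is at most an absolute constant times $q$.

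## 1 Introduction

A rumor spreading through a network builds a random recursive tree, in which each vertex is joined to the neighbor that informed it. If transmissions are unreliable, the informed vertices disagree, and one would like to know whether their majority still reflects the original message.

Althaus, Hartung and Steiner [2] study this question for two families of random recursive trees. One of them contains the spread of a rumor on the $d$-regular tree. They show that the majority works there for small noise, argue that it cannot work on a path, and attribute the difference to exponential growth. They also suggest extending the analysis to further graph models.

In this article the network is an arbitrary transitive graph. Once it has cycles, different branches of the rumor compete for the same vertices. The weight of a vertex then depends on the geometry of the informed set, and the description by an urn with finitely many types is lost.

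Throughout, $G$ is an infinite, connected, simple, vertex-transitive graph of finite degree $d$, with a fixed vertex $o$.

**Definition 1.1 (Eden tree).** Let $T_1=\{o\}$. To obtain $T_{n+1}$, choose uniformly an edge of $G$ with exactly one endpoint in $T_n$, and add it together with its other endpoint.

On the $d$-regular tree this is the shape exchangeable tree of [2] with $\alpha=-1/d$.

**Definition 1.2 (Broadcasting process).** Fix $q\in[0,\frac12]$. The root has a uniform color $B_o\in\{-1,1\}$. Independently of everything else, each new vertex takes the color of its parent with probability $1-q$ and the other color with probability $q$.

**Definition 1.3 (Majority estimator).** The majority estimator is the sign of $\sum_{x\in T_N}B_x$, with ties decided by a fair coin. Let $R_{\rm maj}(N,q)$ be the probability that it differs from $B_o$, and set
$$R_{\rm maj}(q)=\limsup_{N\to\infty}R_{\rm maj}(N,q),\qquad \operatorname{Adv}(N,q)=1-2R_{\rm maj}(N,q).$$

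**Related results.** Reconstruction by counting colors goes back to Kesten and Stigum [16]; for general fixed trees see [10]. Addario-Berry, Devroye, Lugosi and Velona [1] introduced the problem for growing trees. For uniform attachment they found the majority threshold $\frac14$ and an error of order $q$, and they also treated linear preferential attachment. Limit laws for the color counts appear in [8].

For the $d$-regular tree with $d\ge3$, the results of [2] give $R_{\rm maj}(q)=\frac12$ when $q\ge\frac{d-2}{4(d-1)}$, and $R_{\rm maj}(q)=O(\sqrt q)$. Kardas, Shneer and Wachtel [13] improved the second bound to $O(q)$ for a family containing all models of [2]. In these growing-tree models the attachment weights are affine in the degree.

A different model of noisy spreading on general graphs, with error correction along breadth-first trees, is studied in [4]. For first passage percolation on groups and other large graphs we refer to [3, 5, 6].

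**Outline of the article.** Section 2 states the results and sets up two representations of the process. The three theorems are proved in Sections 3, 4 and 5.

## 2 Results and preliminaries

### 2.1 Main results

Give the edges of $G$ independent exponential weights of mean one. Let $D(x,y)$ be the least weight of a path from $x$ to $y$. The almost surely unique minimizing path is called the *geodesic*. Write $D(x)=D(o,x)$, and let $H(x)$ be the number of edges of the geodesic from $o$ to $x$. For $\theta\in[0,1]$ put
$$m_\theta(t)=\sum_x\mathbb E\big[\theta^{H(x)};\,D(x)\le t\big],\qquad \lambda(\theta)=\lim_{t\to\infty}\frac{\log m_\theta(t)}t .$$
The limit exists by Subsection 2.3. With the convention $\sup\emptyset=0$, define
$$q_c=\sup\big\{q\in[0,\tfrac12]:\ 2\lambda(1-2q)>\lambda(1)\big\}.\tag{2.1}$$

**Theorem 2.1.** *For every $G$ as above and $q\in[0,\frac12]$, the following hold.*

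1. *If $q>q_c$, there is $c>0$ with $0\le\operatorname{Adv}(N,q)\le N^{-c}$ for all large $N$. In particular $R_{\rm maj}(q)=\frac12$.*
2. *If $q<q_c$, then $\operatorname{Adv}(N,q)=N^{-o(1)}$.*
3. *We have $q_c>0$ if and only if $G$ has exponential volume growth. Moreover $q_c\le\frac{d-2}{4(d-1)}$, with equality if and only if $G$ is a tree.*

For a finitely supported function $a$ on a finitely generated group, let $\|a\|_{\rm op}$ be the norm of $\phi\mapsto a*\phi$ on $\ell^2$. The group has *rapid decay* if there is a polynomial $P$ such that $\|a\|_{\rm op}\le P(r)\|a\|_2$ whenever $a$ is supported in the ball of radius $r$.

**Theorem 2.2.** *Let $G$ be any Cayley graph of a finitely generated group with rapid decay, and let $q<q_c$. There are $c>0$ and $\mathcal N\subset\mathbb N$ such that*
$$\operatorname{Adv}(N,q)\ge c\ \text{ for all }N\in\mathcal N,\qquad \liminf_{n\to\infty}\frac1{\log n}\sum_{N\in\mathcal N,\,N\le n}\frac1N>0 .$$

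Let $A$ be the adjacency operator of $G$ on $\ell^2$, and let $\rho=\|A\|/d$ be the spectral radius.

**Theorem 2.3.** *Suppose that $\rho\le\frac1{14}$. Then $\frac{1-3\rho}{4-6\rho}\le q_c<\frac14$, and for $q\in[0,\frac12]$:*

1. *If $q<q_c$, then $\sup_N R_{\rm maj}(N,q)<\frac12$.*
2. *If $q\ge q_c$, then $R_{\rm maj}(N,q)\to\frac12$.*
3. *For all $N$ we have $R_{\rm maj}(N,q)\le Cq$, where $C$ is an absolute constant.*

### 2.2 Discussion of our results

Condition (2.1) is of Kesten–Stigum type. It compares the growth of the expected color difference with that of the square root of the population. Theorem 2.1 makes precise the role of exponential growth suggested in [2]. It also shows that the value found there for regular trees is extremal: any cycle lowers the threshold strictly.

Groups with rapid decay include hyperbolic groups, their direct products, right-angled Artin groups and mapping class groups; see [7]. Theorem 2.2 holds for every finite generating set of these groups.

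Theorem 2.3 needs a large degree but no algebraic assumption. By Thom [23, Theorem 1], every finitely generated nonamenable group has Cayley graphs of arbitrarily small spectral radius, so the theorem applies to some Cayley graph of each of them. As $\rho\to0$, the threshold tends to the value $\frac14$ of uniform attachment.

We do not prove that $R_{\rm maj}(q)<\frac12$ below $q_c$ on every transitive graph. In that generality we exclude only polynomial decay of the advantage. For graphs of exponential growth, the critical point is treated only in Theorem 2.3.

### 2.3 The Eden tree as first passage percolation

Let $I_t=\{x:D(x)\le t\}$ and $\tau_N=\inf\{t:|I_t|\ge N\}$. By lack of memory, every edge leaving $I_t$ transmits at rate one. The union of the geodesics from $o$ to $I_{\tau_N}$ is therefore the Eden tree $T_N$; this is Richardson's embedding [20]. The size $|I_t|$ is dominated by a Yule process of rate $d$, so all its moments are finite.

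The weight of a fixed self-avoiding path with $k\ge1$ edges has density at most $t^{k-1}/(k-1)!$. Put $L=e^2d$. For $k\ge Lt$ we obtain
$$\mathbb E\,\#\{\text{self-avoiding paths from $o$ with at least $k$ edges and weight at most $t$}\}\le\sum_{j\ge k}\frac{(dt)^j}{j!}\le2e^{-k}.\tag{2.2}$$

Declare each edge *open* with probability $\theta$, independently. Let $\mathcal C_t$ be the set of $x\in I_t$ whose geodesic from $o$ is open, and let $X_t=|\mathcal C_t|$. Then $\mathbb EX_t=m_\theta(t)$. We abbreviate
$$m=m_\theta,\qquad V(t)=\mathbb EX_t^2,\qquad\lambda_\theta=\lambda(\theta),\qquad\lambda=\lambda(1).$$
Counting the edges that can enlarge $\mathcal C_t$ gives
$$m'(t)=\theta\,\mathbb E\sum_{u\in\mathcal C_t}\Big(d-\sum_{v\in I_t}A(u,v)\Big)\le d\,m(t).\tag{2.3}$$

The process can also start from a finite set $I$. For $u\in I$, let $\mathcal C_u^I(t)$ consist of the vertices $x$ with $D(I,x)\le t$ whose geodesic from $I$ starts at $u$ and is open. Let $X_u^I(t)$ be its size, and omit the superscript if $I=\{u\}$. Additional sources can only take vertices away from $u$:
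$$\mathcal C^{I'}_u(t)\subset\mathcal C^I_u(t)\subset\mathcal C_u(t)\qquad(u\in I\subset I').$$

Let $\mathcal F_t$ record the growth of the tree up to time $t$, including which of its edges are open. After a finite stopping time $\sigma$, the process continues as the process started from $I_\sigma$ in a fresh environment. We call this a *restart*. In particular, given $\mathcal F_s$,
$$X_{s+t}\ \text{ is stochastically dominated by }\ \sum_{u\in\mathcal C_s}X'_u(t),\tag{2.4}$$
where all the $X'_u$ are computed in one fresh environment. Hence $m(s+t)\le m(s)m(t)$ and, by Minkowski's inequality, $V(s+t)\le V(s)V(t)$. Fekete's lemma shows that $\lambda_\theta\in[0,d]$ exists and that
$$m(t)\ge e^{\lambda_\theta t}.\tag{2.5}$$

Finally, the number of edges leaving a finite set $I$ satisfies
$$|\partial I|=d|I|-\langle \mathbf 1_I,A\mathbf 1_I\rangle\ge(1-\rho)d|I|.\tag{2.6}$$

### 2.4 Color majority as a sum of signed clusters

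We use the percolation representation of the colors, as in [1, 17]. Take $\theta=1-2q$ and give the open clusters of $T_N$ independent uniform colors. This produces the broadcasting process, and we may assume $B_o=1$.

The *top* of a cluster is its vertex closest to the root. Let $X$ be the size of the root cluster, and let $Q$ be the sum of the squared sizes of the other clusters. Let $Q^\ell$ be the part of $Q$ coming from clusters whose top has depth greater than $\ell$. The corresponding quantities $X_t,Q_t,Q_t^\ell$ at time $t$ are nondecreasing in $t$.

Let $\Sigma$ be the sum of the colors outside the root cluster. Given the clusters, $\Sigma$ is symmetric with variance $Q$. Therefore
$$\operatorname{Adv}(N,q)=\mathbb P(-X<\Sigma\le X).\tag{2.7}$$

For upper bounds we use Erdős's form of the Littlewood–Offord inequality [9]: if $|a_1|,\dots,|a_k|\ge a>0$, then the sum $\sum\pm a_i$ with independent fair signs lies in a given half-open interval of length $2a$ with probability at most $k^{-1/2}$.

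For lower bounds, control of $Q/X^2$ alone is not enough, since one large cluster can make the conditional probability in (2.7) vanish. The next lemma removes such clusters by joining them to the root.

**Lemma 2.4.** *For $\theta>0$ there is $c_0=c_0(d,\theta)>0$ such that, for all $N$ and all integers $\ell\ge1$,*
$$\operatorname{Adv}(N,q)\ge c_0^{\,\ell}\;\mathbb P(4Q^\ell\le X^2).$$

*Proof.* Condition on $T_N$, and let $b\le d^{\ell+1}$ be its number of vertices of depth at most $\ell$. Call a percolation configuration *good* if $Q\le bX^2/4$ and every non-root cluster has size at most $X/2$.

Suppose that $4Q^\ell\le X^2$. Among the non-root clusters with top at depth at most $\ell$, select the two largest, or all of them if there are fewer than two. Open the paths from the root to their tops. Some clusters merge with the root cluster, and the others do not change. Each remaining non-root cluster is at most half as large as the new root cluster, and at most $b-1$ of them have top at depth at most $\ell$. Thus the new configuration is good. There are at most $b^2$ choices for the paths, and they contain at most $2\ell$ edges. Hence
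$$\mathbb P(4Q^\ell\le X^2\mid T_N)\le b^2\theta^{-2\ell}\,\mathbb P(\text{good}\mid T_N).$$

Now fix a good configuration, and view $\Sigma$ as the endpoint of a walk with symmetric steps of size at most $X/2$. Suppose $|\Sigma-jX|\le X/2$ for an integer $j\ge1$. Then the walk comes within $X/4$ of $jX/2$. Reversing all steps after the first such visit is injective and gives an endpoint in $[-X,X]$. By symmetry,
$$\mathbb P(|\Sigma-jX|\le X/2)\le\mathbb P(|\Sigma|\le X)\qquad\text{for all }j\in\mathbb Z .$$
The interval $[-2\sqrt Q,2\sqrt Q]$ has probability at least $\frac34$ and is covered by at most $2\sqrt b+2$ of these windows. So $\mathbb P(|\Sigma|\le X)\ge 3/(16\sqrt b)$. The event in (2.7) has at least half this probability, and the claim follows. ∎

## 3 Proving Theorem 2.1

We state four lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 3.1.** *For $\theta,z\in(0,1]$,*
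$$\lambda(\theta)+L\log z\ \le\ \lambda(z\theta)\ \le\ \max\{0,\ z(1+\lambda(\theta))-1\}.\tag{3.1}$$
*Further, $\lambda>0$ if and only if $G$ has exponential growth. If $G$ is a tree, then $\lambda(\theta)=\max\{0,(d-1)\theta-1\}$. Otherwise $\lambda<d-2$.*

**Lemma 3.2.** *For every $\theta$, we have $V(t)=e^{2\lambda_\theta t+o(t)}$. Consequently $\mathbb P(X_t\ge m(t)/2)=e^{-o(t)}$.*

**Lemma 3.3.** *If $\lambda>0$ and $\varepsilon>0$, there is $c>0$ such that $\mathbb P(|\lambda\tau_N-\log N|>\varepsilon\log N)\le N^{-c}$ for all large $N$.*

**Lemma 3.4.** *Let $\beta_0>\lambda$. There are $C,c>0$, depending only on $G$ and $\beta_0$, with the following property. If $\beta\ge\beta_0$ and $V(r)\le be^{\beta r}$ for all $r\le t$, then $\mathbb EQ_t^\ell\le Cb\,e^{\beta t-c\ell}$ for all $\ell\ge1$.*

*Proof of Theorem 2.1.* We begin with part 3. If $\lambda=0$, then $q_c=0$. Suppose $\lambda>0$. By (3.1), the function $\lambda(\cdot)$ is continuous, vanishes near zero, and is strictly increasing where it is positive. Hence $\theta_c=1-2q_c$ is the unique solution of $\lambda(\theta_c)=\lambda/2$, and $\theta_c<1$. Applying (3.1) once more gives $\lambda/2\le\theta_c(1+\lambda)-1$, that is,
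$$q_c\le\frac{\lambda}{4(1+\lambda)}.$$
Part 3 now follows from the remaining statements of Lemma 3.1.

For part 1, the number $M$ of non-root clusters is binomial with parameters $N-1$ and $2q$. So $\mathbb P(M<qN)$ is exponentially small. Given the clusters, the probability in (2.7) is at most $X/\sqrt M$ by the Littlewood–Offord inequality, as in [1].

If $G$ has subexponential growth, then $\mathbb EX\le\sum_x\theta^{\operatorname{dist}(o,x)}<\infty$, and we are done. Otherwise put $t_\pm=(1\pm\varepsilon)\lambda^{-1}\log N$. Then
$$\operatorname{Adv}(N,q)\le\mathbb P(\tau_N>t_+)+\mathbb P(M<qN)+\frac{m(t_+)}{\sqrt{qN}} .$$
Since $\lambda_\theta<\lambda/2$, all three terms are polynomially small when $\varepsilon$ is small.

For part 2 we have $2\lambda_\theta>\lambda>0$. Fix $\varepsilon\in(0,1)$ and define $t_\pm$ as before. Lemma 3.2 and (2.5) give
$$\mathbb P\big(X_{t_-}\ge\tfrac12e^{\lambda_\theta t_-}\big)=N^{-o(1)} .$$
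By Lemma 3.2 we can apply Lemma 3.4 with $\beta_0=2\lambda_\theta$ and $\beta=2\lambda_\theta+\varepsilon\lambda$. Markov's inequality yields
$$\mathbb P\big(16Q^\ell_{t_+}>e^{2\lambda_\theta t_-}\big)\le C_\varepsilon N^{6\varepsilon}e^{-c\ell},$$
where $c$ does not depend on $\varepsilon$. For $\ell=\lceil7\varepsilon c^{-1}\log N\rceil$, this is at most $C_\varepsilon N^{-\varepsilon}$.

By Lemma 3.3, $\tau_N\in[t_-,t_+]$ outside an event of polynomially small probability. Monotonicity in time therefore gives $\mathbb P(4Q^\ell\le X^2)=N^{-o(1)}$. Lemma 2.4 now shows that $\operatorname{Adv}(N,q)\ge N^{-C\varepsilon-o(1)}$, with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$. ∎

### 3.1 Proving Lemma 3.1

*Proof.* By (2.2), $m_{z\theta}(t)\ge z^{Lt}(m_\theta(t)-2e^{-Lt})$. This gives the lower bound in (3.1).

For the upper bound, let $\beta>0$ and define
$$\chi(\theta,\beta)=\sum_x\mathbb E\big[\theta^{H(x)}e^{-\beta D(x)}\big]=\beta\int_0^\infty e^{-\beta t}m_\theta(t)\,dt .$$
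By (2.5), this is finite exactly when $\beta>\lambda(\theta)$.

For a self-avoiding path $\gamma$, let $p(\gamma,w)$ be the probability that $\gamma$ is a geodesic, given that its vector of edge weights is $w$. Lowering the weights on a geodesic keeps it a geodesic, so $p$ is nonincreasing in $w$. Summing over the paths from $o$,
$$\chi(\theta,\beta)=\sum_\gamma\theta^{|\gamma|}\int_{(0,\infty)^{|\gamma|}}e^{-(1+\beta)\|w\|_1}\,p(\gamma,w)\,dw .$$
In the formula for $\chi(z\theta,\beta)$, substitute $w=w'/z$. The Jacobian cancels $z^{|\gamma|}$, and $p(\gamma,w'/z)\le p(\gamma,w')$. Thus
$$\chi(z\theta,\beta)\le\chi\Big(\theta,\frac{1+\beta}z-1\Big),$$
which proves (3.1).

Let $b_r$ be the volume of the graph ball of radius $r$. Markov's inequality along shortest paths and (2.2) give $\frac12b_{t/2}\le m_1(t)\le b_{Lt}+2$. So $\lambda>0$ is equivalent to exponential growth.

On the tree every self-avoiding path is a geodesic. Summing the densities of their weights gives $m_\theta'(t)=d\theta e^{((d-1)\theta-1)t}$, and the formula for $\lambda(\theta)$ follows.

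If $G$ has a cycle of length $g$, then every vertex lies on such a cycle. At least one of its two orientations does not begin by reversing a given incoming edge. A nontrivial self-avoiding path therefore has at most $(d-1)^g-1$ self-avoiding extensions by $g$ steps. So there are at most $Cb^k$ such paths of length $k$ from $o$, for some $1\le b<d-1$. It follows that $m_1'(t)\le Cbe^{(b-1)t}$ and $\lambda<d-2$. ∎

### 3.2 Proving Lemma 3.2

*Proof.* Fix $s>0$. We first check that
$$k_s:=\sum_y|\operatorname{Cov}(X_o(s),X_y(s))|<\infty .$$
Let $E_u$ be the event that no self-avoiding path of $r$ edges from $u$ has weight at most $s$. Then $\mathbb P(E_u^c)\le(ds)^r/r!$, and $X_u(s)\mathbf 1_{E_u}$ depends only on the ball of radius $r$ around $u$. Since fourth moments are finite, the covariance at distance greater than $2r$ is at most $C_s((ds)^r/r!)^{1/4}$ in absolute value. This decays superexponentially in $r$, so $k_s<\infty$.

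By (2.4) and transitivity,
$$V(t+s)\le m(s)^2V(t)+k_s\,m(t).$$
As $m(js)\le m(s)^j$ and $m(s)\ge1$, induction gives $V(js)\le(1+jk_s)m(s)^{2j}$. Since $V$ is nondecreasing,
$$\limsup_{t\to\infty}\frac{\log V(t)}t\le\frac{2\log m(s)}s .$$
Let $s\to\infty$ and use $V\ge m^2$ to obtain the first claim. The second follows from the Paley–Zygmund inequality. ∎

### 3.3 Proving Lemma 3.3

We use Talagrand's inequality [22], with the constants of Maurey [18]. Let $\nu$ be the product of two-sided exponential laws on $\mathbb R^n$, and let $\mathbb B_p$ be the unit ball of $\ell^p$. For every Borel set $F$ and $r>0$,
$$\nu\big(F+6\sqrt r\,\mathbb B_2+9r\,\mathbb B_1\big)\ge1-e^{-r}/\nu(F).\tag{3.2}$$

*Proof of Lemma 3.3.* The lower tail follows from $\mathbb P(\tau_N\le t)\le m_1(t)/N$.

For the upper tail put $t=\lambda^{-1}\log(2N)$, so that $m_1(t)\ge2N$. Let $F$ be the event that at least $N$ vertices can be reached from $o$ by self-avoiding paths with weight at most $t$ and at most $Lt$ edges. It depends on finitely many weights. Lemma 3.2 with $\theta=1$ and (2.2) give $\mathbb P(F)=e^{-o(t)}$.

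Write the weights as absolute values of two-sided exponential variables, and apply (3.2) with $r=\delta t$. A perturbation in $6\sqrt r\,\mathbb B_2+9r\,\mathbb B_1$ adds at most $6\sqrt{rLt}+9r$ to the weight of each of the paths above. Hence
$$\mathbb P\big(\tau_N>(1+6\sqrt{\delta L}+9\delta)t\big)\le e^{-\delta t+o(t)} .$$
Choose $\delta$ small in terms of $\varepsilon$. ∎

### 3.4 Proving Lemma 3.4

*Proof.* Restart at time $D(x)$. If $x$ is the top of a cluster, the size of that cluster at time $t$ is dominated by $X_x'(t-D(x))$. Thus
$$\mathbb EQ^\ell_t\le be^{\beta t}\sum_x\mathbb E\big[e^{-\beta_0D(x)};\,H(x)>\ell\big].$$
By (2.2), the part of the sum with $D(x)\le\ell/L$ is at most $2e^{-\ell}$. For $\beta_1=(\lambda+\beta_0)/2$, the rest is at most $e^{-(\beta_0-\beta_1)\ell/L}\chi(1,\beta_1)$. ∎

## 4 Proving Theorem 2.2

To obtain a constant advantage, we remove the factor $e^{o(t)}$ from Lemma 3.2 at sufficiently many times. Here $o$ is the identity, and the group acts on $G$ by left multiplication.

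The following lemma is a form of the known fact that the mean-zero part of a Bernoulli shift embeds in a multiple of the regular representation; see, for example, [14]. We include a proof.

**Lemma 4.1.** *Let $f$ be a square-integrable function of the edge weights and states, and let $f_u$ be its translate by $u$. For every finitely supported $a\ge0$,*
$$\operatorname{Var}\Big(\sum_ua(u)f_u\Big)\le\|a\|_{\rm op}^2\operatorname{Var}f .$$

*Proof.* Let $f-\mathbb Ef=\sum_Ff^F$ be the orthogonal Hoeffding decomposition, indexed by nonempty finite edge sets. Let $[F]$ be the set of endpoints of $F$, and define $\phi\ge0$ by
$$\phi(x)^2=\sum_{F:\,x\in[F]}\frac{\|f^F\|_2^2}{|[F]|}.$$
Then $\|\phi\|_2^2=\operatorname{Var}f$. By Cauchy–Schwarz,
$$\operatorname{Cov}(f_u,f_v)=\sum_x\sum_{F:\,x\in[F]}\frac{\langle (f_u)^F,(f_v)^F\rangle}{|[F]|}\le\sum_x\phi(u^{-1}x)\phi(v^{-1}x).$$
The variance in question is therefore at most $\|a*\phi\|_2^2$. ∎

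*Proof of Theorem 2.2.* Since $q_c>0$, the group has exponential growth. In an amenable group, $\|a\|_{\rm op}=\|a\|_1$ for symmetric $a\ge0$, so rapid decay applied to balls would force polynomial growth. The group is thus nonamenable, and $\rho<1$. Both facts about amenability are Kesten's criterion [15].

*Step 1: fluctuations of $\tau_N$.* Take $f=\tau_N$, and let $a$ be the uniform distribution on the neighbors of $o$, so that $\|a\|_{\rm op}=\rho$. For a neighbor $u$, the difference $|f_u-f|$ is at most the weight of the edge $\{o,u\}$. Lemma 4.1 and the triangle inequality give $\sqrt{\operatorname{Var}f}\le\rho\sqrt{\operatorname{Var}f}+\sqrt2$. Hence, for all $N$,
$$\operatorname{Var}\tau_N\le2(1-\rho)^{-2}.\tag{4.1}$$

*Step 2: the second moment at record times.* Fix $\mu\in(\lambda/2,\lambda_\theta)$. By (2.4) and Lemma 4.1,
$$V(s+r)\le V(s)m(r)^2+J_sV(r),\qquad J_s:=\mathbb E\|\mathbf 1_{\mathcal C_s}\|_{\rm op}^2 .\tag{4.2}$$
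Rapid decay, Cauchy–Schwarz and (2.2) bound $J_s$ by a polynomial in $s$ times $V(s)^{1/2}$. Lemma 3.2 then gives $J_s\le e^{\lambda_\theta s+o(s)}$. As $\lambda_\theta\le\lambda<2\mu$, we can fix $s$ with $J_s\le\frac12e^{2\mu s}$.

Call $t$ a *record* if $m(r)e^{-\mu r}\le m(t)e^{-\mu t}$ for all $r\le t$. For a record $t$, put
$$b=m(t)e^{-\mu t}\ge1,\qquad V^*=\sup_{r\le t}V(r)e^{-2\mu r}.$$
Using (4.2) for times at least $s$, and $V(r)\le V(s)$ for smaller times, we get $V^*\le V(s)b^2+V^*/2$. Thus
$$V(r)\le2V(s)\,b^2e^{2\mu r}\qquad(r\le t).\tag{4.3}$$
By the Paley–Zygmund inequality, $\mathbb P(X_t\ge m(t)/2)\ge p:=1/(8V(s))$ at every record $t$.

*Step 3: the advantage.* Let $e_N=\mathbb E\tau_N$. By (4.1), there is $k$ such that $\mathbb P(|\tau_N-e_N|>k)\le p/4$ for all $N$. Let $\mathcal N$ be the set of $N\ge2$ for which $(e_{N-1}-k,\,e_N-k]$ contains a record $t$.

Fix such $N$ and $t$, and put $t'=t+2k+1$. Since $e_N-e_{N-1}=\mathbb E[1/|\partial T_{N-1}|]\le1$, we have $\tau_N\in[t,t']$ with probability at least $1-p/4$. By submultiplicativity of $V$, the bound (4.3) extends to $r\le t'$ at the cost of a factor $V(2k+1)$. Lemma 3.4 with $\beta=\beta_0=2\mu$ gives
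$$\mathbb EQ^\ell_{t'}\le Ce^{-c\ell}m(t)^2,$$
with constants independent of $N$ and $t$. Fix $\ell$ so large that $\mathbb P(16Q^\ell_{t'}>m(t)^2)\le p/4$. Then $\mathbb P(4Q^\ell\le X^2)\ge p/2$, and Lemma 2.4 gives $\operatorname{Adv}(N,q)\ge c_0^\ell p/2$.

*Step 4: the density of $\mathcal N$.* The running maximum of $\log m(t)-\mu t$ starts at zero and is locally constant off the set of records. It is $d$-Lipschitz by (2.3), and at least $(\lambda_\theta-\mu)t$ by (2.5). The records in $[0,t]$ therefore have Lebesgue measure at least $(\lambda_\theta-\mu)t/d$. By (2.6),
$$\sum_{N\in\mathcal N,\,N\le n}\frac1{(1-\rho)d(N-1)}\ \ge\sum_{N\in\mathcal N,\,N\le n}(e_N-e_{N-1})\ \ge\ \frac{\lambda_\theta-\mu}d\,(e_n-k).$$
Finally, $|\partial T_N|\le dN$ gives $e_n\ge d^{-1}\log n$. ∎

## 5 Proving Theorem 2.3

In this section $\rho\le\frac1{14}$ and $\theta\in[\frac12,1]$. The letters $c,C$ denote positive absolute constants. Using a small spectral radius and operator norms to obtain mean-field behavior is a familiar strategy in percolation [12, 19, 21]. Here we use it to show that competition costs only a constant factor, whatever the shape of the informed set.

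**Lemma 5.1.** *We have $\lambda_\theta\ge\theta d(1-\frac32\rho)$ and $m(t)\le\frac85e^{\lambda_\theta t}$. Moreover, let $S\subset I$ be finite sets and $Y_t=\sum_{u\in S}X_u^I(t)$. Then*
$$\Big(|S|-\tfrac14\sqrt{|S||I|}\Big)m(t)\le\mathbb EY_t\le|S|\,m(t),\qquad\operatorname{Var}Y_t\le7|S|\,m(t)^2 .$$

Put $\kappa=\lambda_\theta/\lambda$, and let $U_n$ be the number of vertices of $T_n$ outside the root cluster.

**Lemma 5.2.** *Let $n\le N$ and $W=(N/n)^\kappa$. The following hold conditionally on $\mathcal F_{\tau_n}$.*

1. *Let $S\subset T_n$ with $|S|\ge n/5$. With probability at least $1-C/n$, at least $cnW$ vertices of $T_N$ belong to $S$ or descend from $S$ along open edges.*
2. *For every $y>0$, we have $\mathbb P(X>ynW)\le C/n+C/y$.*
3. *If $\kappa>\frac12$, then*
$$\mathbb P(|\Sigma|\ge X)\le C\Big(\frac{U_n^2}{n^2}+\frac1{(2\kappa-1)n}\Big).$$

*Proof of Theorem 2.3.* Lemma 5.1 gives $\lambda>0$, and Theorem 2.1 gives $q_c<\frac14$, so $\theta_c>\frac12$. The inequality $d/2\ge\lambda(\theta_c)\ge\theta_cd(1-\frac32\rho)$ yields the lower bound on $q_c$. In particular $q_c\ge0.22$.

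*Part 1.* Here $\kappa>\frac12$. Fix $n$ so large that the bound in Lemma 5.2(3) is at most $\frac12$ when $U_n=0$. This event has probability $\theta^{n-1}$. By (2.7), $\operatorname{Adv}(N,q)\ge\theta^{n-1}/2$ for all $N\ge n$. For $N<n$ we have $\operatorname{Adv}(N,q)\ge\theta^{N-1}$.

*Part 2.* By Theorem 2.1 it remains to treat $q=q_c$, where $\kappa=\frac12$. Fix positive integers $n_0,k$, put $n_i=2^in_0$, and let $N\ge n_k$. For $1\le i\le k$, let $S_i$ be the set of vertices that arrive at a step in $(n_{i-1},n_i]$ through a closed edge. Its size is binomial with mean $qn_i\ge0.22n_i$, so $|S_i|\ge n_i/5$ with probability at least $1-C/n_i$.

By Lemma 5.2(1) and (2), the following hold outside an event of probability $C/n_0$:

- $X\le n_0^{3/2}\sqrt N$;
- for each $i\le k$, the clusters with top in $S_i$ have total size at least $c\sqrt{n_iN}$.

Condition on such a cluster configuration. Let $\Sigma_i$ be the sum of the colors in the clusters with top in $S_i$. The $\Sigma_i$ are independent and symmetric. By Cauchy–Schwarz, each has variance at least $c^2N$. Since $\mathbb E\Sigma_i^4\le3(\mathbb E\Sigma_i^2)^2$, the Paley–Zygmund inequality gives
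$$\mathbb P\big(|\Sigma_i|\ge c\sqrt N/2\big)\ge3/16 .$$
With probability at least $1-C/k$, this event occurs for at least $k/8$ indices. Condition on all the $|\Sigma_i|$ and on the colors of the other clusters, and apply the Littlewood–Offord inequality to the signs of the $\Sigma_i$. By (2.7),
$$\operatorname{Adv}(N,q_c)\le\frac C{n_0}+\frac Ck+\frac{Cn_0^{3/2}}{\sqrt k}.$$
Let $N$, then $k$, and then $n_0$ tend to infinity.

*Part 3.* We may assume $0<q\le\frac1{10}$. Then $\kappa\ge\frac57$ by Lemma 5.1. Let $J$ be the first $j$ with $U_j>0$, so that $\mathbb P(J=j)=2q\theta^{j-2}$ for $j\ge2$. There is no error if $J>N$.

Condition on $J=j\le N$, and put $a=\frac{14}{13}$. A new vertex lies outside the root cluster only if its edge is closed or its parent lies outside. By (2.6),
$$\mathbb P(U_{k+1}=U_k+1\mid\mathcal F_{\tau_k})\le2q+aU_k/k .$$
The conditional moments $u_k=\mathbb E[U_k\mid J=j]$ and $w_k=\mathbb E[U_k^2\mid J=j]$ therefore satisfy $u_j=w_j=1$ and, for $k\ge j$,
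$$u_{k+1}\le\Big(1+\frac ak\Big)u_k+2q,\qquad w_{k+1}\le\Big(1+\frac{2a}k\Big)w_k+\Big(6q+\frac ak\Big)u_k .$$
For $b\ge1$ we have $\prod_{i=j}^{k-1}(1+b/i)\le(k/j)^b$. Also $\sum_{i\ge j}(j/i)^a\le Cj$. Solving the two recursions in turn gives
$$u_k\le C(1+qj)(k/j)^a,\qquad w_k\le C(1+qj)^2(k/j)^{2a}.$$

Take $n=\min\{j^2,N\}$. An error implies $|\Sigma|\ge X$. If $n=j^2$, we apply Lemma 5.2(3). If $n=N$, an error forces $U_N\ge N/2$. In both cases the conditional error probability is at most
$$C\big(w_n/n^2+j^{-2}\big)\le C(1+qj)^2j^{2a-4}.$$
Since $2a-4<-1$ and $\theta^{j-2}(1+qj)^2\le C$, summing over $j$ gives $R_{\rm maj}(N,q)\le Cq$. ∎

### 5.1 Proving Lemma 5.1

Put $\Lambda=\|A\|=\rho d$ and $g_I(u,t)=\mathbb EX_u^I(t)$. Define a symmetric nonnegative kernel and a function by
$$K_t=\int_0^tAe^{2rA}\,m(t-r)\,dr,\qquad\psi(t)=\int_0^t\Lambda e^{2\Lambda r}\,m(t-r)\,dr .$$
Then $\|K_t\|\le\psi(t)$ and $\psi'=\Lambda m+2\Lambda\psi$. The kernel $K_t$ bounds the expected number of descendants that one source takes from another.

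**Lemma 5.3.** *For every finite set $I$, $u\in I$ and $v\notin I$,*
$$0\le g_I(u,t)-g_{I\cup\{v\}}(u,t)\le K_t(u,v).\tag{5.1}$$
*For every nonnegative kernel $K$ that is bounded on $\ell^2$,*
$$\mathbb E\sum_{u\in\mathcal C_s}\sum_{v\in I_s}K(u,v)\le\|K\|\,\big(m(s)+2\psi(s)\big).\tag{5.2}$$

*Proof.* Fix a self-avoiding path $\gamma$, and condition on its weights $w$ and on the states of its edges. The event that $\gamma$ is a geodesic is increasing in the other weights. For $x\in\gamma$, consider the event that $x$ is joined to $v$ by a path of weight at most $r$ sharing no edge with $\gamma$. This event is decreasing, and its probability is at most $\sum_kA^k(x,v)r^k/k!$. By Harris's inequality [11], the two events occur together with probability at most
$$p(\gamma,w)\,e^{rA}(x,v).\tag{5.3}$$
Here $r$ may depend on $w$.

To prove (5.1), let $y\in\mathcal C_u^I(t)\setminus\mathcal C_u^{I\cup\{v\}}(t)$, and let $\gamma$ be the geodesic from $u$ to $y$. Then $D(v,y)<D(u,y)$. Let $x$ be the first vertex of $\gamma$ on the geodesic from $v$ to $y$. Subtracting $D(x,y)$ gives $D(v,x)<D(u,x)$, so $x\ne u$. The geodesic from $v$ to $x$ shares no edge with $\gamma$. Summing (5.3) over $\gamma$ and $x$, we bound the difference in (5.1) by
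$$\mathbb E\sum_{y\in\mathcal C_u(t)}\ \sum_{x\in\gamma\setminus\{u\}}e^{D(u,x)A}(x,v).$$
Exchange the sums and restart at time $D(u,x)$. The expected number of $y$ corresponding to a given $x$ is at most $m(t-D(u,x))$. For $x\ne u$, summing over paths shows that $D(u,x)$ has density at most $(Ae^{rA})(u,x)$. The resulting bound is $K_t(u,v)$.

To prove (5.2), let $x$ be the last common vertex of the geodesics from $o$ to $u$ and to $v$. Then $x$ is joined to $v$, off the geodesic $\gamma$ from $o$ to $u$, with weight at most $r_x=s-D(x)$. By (5.3), the left side of (5.2) is at most
$$\mathbb E\sum_{u\in\mathcal C_s}\sum_{x\in\gamma}\big(Ke^{r_xA}\big)(u,x).$$
After a restart at time $D(x)$, the probability that $u$ descends from $x$ by time $s$ is at most $e^{r_xA}(x,u)$. So the last display is at most
$$\mathbb E\sum_{x\in\mathcal C_s}\big(e^{r_xA}Ke^{r_xA}\big)(x,x)\le\|K\|\,\mathbb E\sum_{x\in\mathcal C_s}e^{2\Lambda r_x}=\|K\|\,\big(m(s)+2\psi(s)\big).\qquad∎$$

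*Proof of Lemma 5.1.* By (2.3) and (5.2) with $K=A$,
$$m'\ge\theta\big((d-\Lambda)m-2\Lambda\psi\big).$$
The function $m-4\psi$ starts at $1$. At a first zero we would have
$$m'\ge\tfrac12\big(14-\tfrac32\big)\Lambda m>6\Lambda m=4\psi',$$
which is impossible. Hence $\psi\le m/4$ at all times. This gives $m'\ge\theta d(1-\frac32\rho)m$, and with it the lower bound on $\lambda_\theta$. In particular $\lambda_\theta\ge\frac{25}{56}d$.

Adding the vertices of $I\setminus\{u\}$ one at a time in (5.1), we find
$$g_I(u,t)\ge m(t)-\sum_{v\in I}K_t(u,v),\qquad\|K_t\|\le m(t)/4.\tag{5.4}$$
Summing over $u\in S$ proves the lower bound on $\mathbb EY_t$. The upper bound follows from $g_I\le m$. Next, (5.4) and (5.2) give
$$m(s+t)=\mathbb E\sum_{u\in\mathcal C_s}g_{I_s}(u,t)\ge m(s)m(t)-\tfrac14m(t)\cdot\tfrac32m(s)=\tfrac58m(s)m(t).\tag{5.5}$$
Thus $\frac58m$ is supermultiplicative, and $m(t)\le\frac85e^{\lambda_\theta t}$.

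For the variance, run the process from $I$, and write $I_r$ for its informed set. Let $S_r=\bigcup_{u\in S}\mathcal C_u^I(r)$. The martingale
$$M_r=\mathbb E[Y_t\mid\mathcal F_r]=\sum_{u\in S_r}g_{I_r}(u,t-r),\qquad 0\le r\le t,$$
is square-integrable and has paths of finite variation. So $\operatorname{Var}Y_t$ is the expected sum of its squared jumps.

When a vertex $v$ is informed at time $r$, the jump is a gain minus a loss, both nonnegative. The gain is at most $m(t-r)$ and occurs only if $v$ joins $S_r$. Such events have total rate at most $d|S_r|$. By (5.1), the loss is at most $(K_{t-r}\mathbf 1_{S_{r-}})(v)$, and each $v$ is informed at rate at most $d$. Therefore
$$\operatorname{Var}Y_t\le d\int_0^t\big(m(t-r)^2+\|K_{t-r}\|^2\big)\,\mathbb E|S_r|\,dr\le\tfrac{17}{16}\,d|S|\int_0^tm(t-r)^2m(r)\,dr .$$
By (5.5) and (2.5), this is at most
$$\frac{17}{16}\cdot\frac{64}{25}\cdot\frac d{\lambda_\theta}\,|S|\,m(t)^2\le7|S|\,m(t)^2.\qquad∎$$

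### 5.2 Proving Lemma 5.2

*Proof.* Restart at $\tau_n$, and set
$$t_\pm=\lambda^{-1}\max\{0,\ \log(N/n)\pm2\},\qquad E=\{\tau_n+t_-\le\tau_N\le\tau_n+t_+\}.$$
By (2.5) and Lemma 5.1, we have $nm_1(t_+)\ge e^2N$, and $nm_1(t_-)\le N/4$ if $t_->0$. Apply Lemma 5.1 with $\theta=1$ and $S=I=T_n$, so that $Y_t$ counts all informed vertices. Chebyshev's inequality gives $\mathbb P(E^c)\le C/n$. Moreover,
$$cW\le m(t_-)\le m(t_+)\le CW .$$

For part 1, Lemma 5.1 with $I=T_n$ gives $\mathbb EY_{t_-}\ge(1-\sqrt5/4)|S|\,m(t_-)$. By Chebyshev's inequality, $Y_{t_-}\ge cnW$ with probability at least $1-C/n$. On $E$, all vertices counted by $Y_{t_-}$ belong to $T_N$.

For part 2, we have $X\le X_{\tau_n+t_+}$ on $E$, and the right side has mean at most $CnW$.

For part 3 we may assume $U_n\le n/2$, since otherwise the bound is trivial. Part 1, applied to the root cluster of $T_n$, gives $X\ge cnW$ with probability at least $1-C/n$.

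By Lemma 5.1, $V\le8m^2$. The non-root clusters present at time $\tau_n$ contribute at most $U_n^2V(t_+)$ to $\mathbb EQ_{\tau_n+t_+}$, by Minkowski's inequality. At time $\tau_n+r$, new clusters appear at expected rate at most $dn\,m_1(r)$. Hence
$$\mathbb EQ_{\tau_n+t_+}\le U_n^2V(t_+)+dn\int_0^{t_+}m_1(r)V(t_+-r)\,dr\le CW^2\Big(U_n^2+\frac n{2\kappa-1}\Big),$$
where we used $\lambda\ge\frac{25}{28}d$. On $E$ we have $Q\le Q_{\tau_n+t_+}$, and the cluster colors are independent of the growth process. Chebyshev's inequality gives
$$\mathbb P\big(E,\ |\Sigma|\ge cnW\big)\le\frac{\mathbb EQ_{\tau_n+t_+}}{(cnW)^2}\le C\Big(\frac{U_n^2}{n^2}+\frac1{(2\kappa-1)n}\Big).$$
Together with the bounds on $X$ and $\mathbb P(E^c)$, this proves part 3. ∎
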